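\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

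\title{Optimal Nested Oversampling for Tensor Trains:\\ Worst-Case Lebesgue Constants Are Bounded in the Order\\ and Exponential in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross algorithms for the tensor-train (TT) format read a tensor on nested index sets, and the standard entrywise guarantees for such sets lose a constant factor at every mode. We ask how well conditioned nested sets can be when they are oversampled and chosen optimally. We prove that every real tensor with TT ranks at most $r$ has nested row sets of size at most $2r^2$ whose Lebesgue constants are at most $9^{r-1}$, whatever its order $d$. The exponential dependence on $r$ is unavoidable. For every fixed set size, however large, the supremum of the optimal constant over all orders and mode sizes is at least $e^{\lfloor r/6\rfloor/16}$, whereas $r$ rows achieve the constant $r$ without nestedness. With at most $2r-2$ nested rows, the supremum is infinite. As a consequence of the upper bound, a tensor within $\varepsilon$ of TT rank $r$ in the Chebyshev norm has nested crosses of width at most $2r^2$ from which each entry can be computed within $4d\,81^{r-1}\varepsilon$. We also obtain the Lebesgue constant $2\sqrt{rd}$ with $O(r^2\log d)$ nested rows. The upper bounds are existence results that use the whole tensor. Any rule that selects a fixed number of nested rows without looking at later cores has worst-case constants exponential in $d$.
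\end{abstract}

\section{Introduction}
\label{sec:intro}

A tensor of order $d$ and mode size $n$ has $n^d$ entries, but its tensor-train (TT) representation with ranks at most $r$ has only $O(dnr^2)$ parameters~\cite{oseledets}. Skeletonized algorithms, such as TT cross~\cite{ot} and its greedy variants~\cite{savostyanov}, compute these parameters from a few rows and columns of each unfolding. The row sets are usually \emph{nested}: each row selected in one unfolding extends a row selected in the previous one. Nestedness keeps the search for pivots small and yields the interpolation property~\cite{savostyanov}. It is also used by collocation methods on TT manifolds~\cite{dektor}.

The entrywise stability of a row set is measured by its Lebesgue constant, the largest $\ell_1$ norm needed to express a row of the unfolding through the selected rows. For one matrix of rank $r$, a set of $r$ rows of maximum volume has Lebesgue constant at most $r$~\cite{maxvol}. When each unfolding is treated separately, Savostyanov~\cite[Theorem~1]{savostyanov}, Osinsky~\cite{osinsky}, and Qin et al.~\cite{qin} obtain cross approximation bounds whose amplification factors have exponent about $\log_2 d$. The sets in these existence results need not be nested. A nested maximum-volume sweep guarantees only the Lebesgue constant $r^k$ in the $k$th unfolding. Accordingly, the a priori Chebyshev bound for nested sets in~\cite[Theorem~2]{savostyanov} has the factor $(r+1)^2(r^{d-1}-1)/(r-1)$.

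Hayes, Qiu, and Shi~\cite{hqs} recently proposed to enlarge nested pivots by $p$ further rows per unfolding. Their dimension parallel algorithm requires the enlarged sets to be nested as well, and they regard this requirement as a serious restriction on oversampling. Their Frobenius bound for uniform oversampling has the factor $(2\sqrt{(r+p)n/p})^k$ at separation $k$, and their Chebyshev bound without oversampling has the factor $(r2^{r-1})^{k-1}$. This suggests a question that appears not to have been posed:
\begin{quote}
\emph{How well conditioned can nested oversampled sets be? In particular, can an amount of oversampling that does not depend on $d$ keep all Lebesgue constants bounded, and can it make them as small as those of unrestricted sets?}
\end{quote}
The two obvious constructions do not settle it.
\begin{enumerate}[leftmargin=*,noitemsep]
\item Taking maximum-volume rows in every unfolding, together with all their prefixes, gives the constant $r$. However, it may need $(d-1)r$ rows in one unfolding.
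\item Keeping more rows during a sweep reduces the loss per mode, but the losses still multiply. Proposition~\ref{prop:sweep} shows that this happens for every one-sweep rule, already at rank two.
\end{enumerate}

We answer the first part of the question affirmatively and the second negatively. Let $m=r+p$ be the number of rows allowed per unfolding. Let $\Lambda_\infty(r,m)$ be the best Lebesgue constant that nested sets of size $m$ can guarantee for all real tensors with TT ranks at most $r$, of any order and any mode sizes. Our main result is
\begin{equation}\label{eq:main}
e^{\lfloor r/6\rfloor/16}\le\Lambda_\infty(r,m)\le 9^{r-1}\quad\text{for every } m\ge 2r^2,
\qquad
\Lambda_\infty(r,m)=\infty\quad\text{for } m\le 2r-2 .
\end{equation}
Thus quadratic oversampling removes the dependence on the order. What remains is $2^{\Theta(r)}$, and no further oversampling independent of $d$ makes it subexponential. The two sides of this estimate rest on the following ideas.
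\begin{itemize}[leftmargin=*,noitemsep]
\item For the upper bound (Theorem~\ref{thm:upper}), we make $r-1$ backward passes. Each pass gains one dimension in every unfolding that is not yet spanned. Its new rows branch off rows from earlier passes only, so a constant factor is lost once per pass.
\item For the lower bound (Theorem~\ref{thm:lower}), we place arbitrarily many competing rows in a space of dimension $r$, along Cantor sets. Replacing a row by a neighbor costs very little, but these costs add up to a fixed amount however many rows there are.
\end{itemize}
For moderate orders, we also show that $O(r^2\log d)$ nested rows give the constant $2\sqrt{rd}$. For each fixed $h\le r$, we find a range of $m$ and $d$ in which the worst-case constant is $r^{h/2}$ up to powers of $\log m$ (Theorems~\ref{thm:finite} and~\ref{thm:finitelower}).

Several ingredients have precedents elsewhere. A hierarchy whose depth is independent of the length of a product is the theme of Simon's factorization forests~\cite{simon}, although we do not use his theorem. Theorem~\ref{thm:finite} adapts the digit decomposition of Bentley and Saxe~\cite{bs}. The recursive examples resemble checkpointing arguments~\cite{griewank}, and our Cantor set is an elementary relative of Assouad's snowflake embeddings~\cite{assouad}. Controlling the growth of spanning coefficients by convex programming, as in Proposition~\ref{prop:meaning}(i), is an idea from the learning of low rank sequence models~\cite{lm,gls}.

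Section~\ref{sec:prelim} fixes notation and relates Lebesgue constants to approximation errors. Section~\ref{sec:upper} constructs the nested sets, and Section~\ref{sec:lower} presents the tensors behind the lower bounds. The proofs are in the appendices.

\section{Tensor notations and the stability of nested index sets}
\label{sec:prelim}

We first define the quantity in~\eqref{eq:main} and then show that it governs the accuracy of skeletonized approximation.

\subsection{Tensor notations and the tensor-train format}

Let $\cT\in\R^{n_1\times\cdots\times n_d}$ be nonzero, with $d\ge2$, and let $\|\cdot\|_{\max}$ be the Chebyshev norm. We write $\I_{\le k}$ for the set of multi-indices $(i_1,\dots,i_k)$ and call $k$ their \emph{level}. Level $0$ contains only the empty index. The concatenation of $s$ and $\sigma$ is $s\sigma$.

The unfolding $T_k$ has rows $x(s)=\cT(s,:)$ for $s\in\I_{\le k}$. Its row space $V_k$ has dimension $r_k$, the $k$th TT rank. Fixing the next indices to be $\sigma$ defines a linear map $x\mapsto x\cdot\sigma$ between row spaces, with $x(s)\cdot\sigma=x(s\sigma)$.

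A TT representation is $\cT(i_1,\dots,i_d)=G_1(i_1)\cdots G_d(i_d)$, where the matrices $G_k(i)$ are the \emph{slices} of the $k$th core. We set $F(s)=G_1(i_1)\cdots G_k(i_k)$ for $s=(i_1,\dots,i_k)$.

\subsection{Nested families and Lebesgue constants}

A family of sets $\cS_k\subseteq\I_{\le k}$, $0\le k\le d-1$, with $\cS_0=\I_{\le0}$, is \emph{nested} if every prefix of a selected index is selected. Its \emph{width} is $\max_k|\cS_k|$. Nested column families $\cJ_k$, $1\le k\le d$, consist of indices $(i_{k+1},\dots,i_d)$ and are defined in the same way with suffixes.

For $\cS\subseteq\I_{\le k}$ and $x\in V_k$, let
\[
\|x\|_{\cS}=\min\Big\{\sum_{s\in\cS}|c_s| : x=\sum_{s\in\cS}c_s\,x(s)\Big\},
\qquad |x|=\|x\|_{\I_{\le k}},
\]
with $\min\emptyset=\infty$. A finite minimum is attained at a basic solution of this linear program, which has at most $r_k$ nonzero coefficients. Appending $\sigma$ to every index in a representation gives
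\begin{equation}\label{eq:contract}
\|x\cdot\sigma\|_{\cS\sigma}\le\|x\|_{\cS},\qquad |x\cdot\sigma|\le|x|,
\end{equation}
where $\cS\sigma=\{s\sigma:s\in\cS\}$. The \emph{Lebesgue constant} of $\cS$ is
\begin{equation}\label{eq:lebesgue}
\Lambda_k(\cS)=\max_{s\in\I_{\le k}}\|x(s)\|_{\cS}
=\sup_{0\ne x\in V_k}\frac{\|x\|_{\cS}}{|x|}
=\sup_{0\neq u\in{\rm range}(T_k)}\frac{\max_{s\in\I_{\le k}}|u(s)|}{\max_{s\in\cS}|u(s)|}.
\end{equation}
The last equality is linear programming duality. If $\cS$ consists of $r_k$ independent rows, then $\Lambda_k(\cS)$ is the interpolation norm $\|C\hat A^{-1}\|_\infty$ of~\cite[Appendix~D]{hqs}, applied to $T_k$. We study
\[
\Lambda(r,m,d)=\sup_{\cT}\ \min_{(\cS_k)}\ \max_k\Lambda_k(\cS_k),
\qquad \Lambda_\infty(r,m)=\sup_d\Lambda(r,m,d).
\]
Here $\cT$ ranges over the tensors of order $d$ with TT ranks at most $r$ and arbitrary mode sizes, and $(\cS_k)$ ranges over the nested families of width at most $m$.

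\subsection{Lebesgue constants and skeletonized approximation}

Given nested row and column families, the \emph{crosses} of a tensor $\cX$ are the subtensors $\cX(\cS_{k-1},:,\cJ_k)$, $1\le k\le d$. By nestedness, they contain the matrices $\cX(\cS_k,\cJ_k)$. The next result is proved in Appendix~\ref{app:meaning}.

\begin{proposition}\label{prop:meaning}
Fix $\cT$ and nested row and column families of width at most $m$ whose Lebesgue constants for $\cT$ are all at most $\lambda<\infty$. Let $\|\cX-\cT\|_{\max}\le\varepsilon$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each entry of $\cX$ can be computed within $4d\lambda^2\varepsilon$ by a linear program whose only data are $\lambda$ and the crosses of $\cX$.
\item Let $Y_k$ be the pseudo-inverse of the rank-$r_k$ truncated SVD of $\cX(\cS_k,\cJ_k)$. The tensor train
\[
\tilde{\cX}(i_1,\dots,i_d)=\cX(i_1,\cJ_1)\,Y_1\,\cX(\cS_1,i_2,\cJ_2)\,Y_2\cdots Y_{d-1}\,\cX(\cS_{d-1},i_d)
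\]
satisfies $\|\cX-\tilde\cX\|_{\max}\le2dm\lambda^2\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$. The constant in the remainder depends on $\cT$.
\item Conversely, suppose that $1\le k\le d-1$ and $n_{k+1}>m$. Then some tensor with TT ranks at most those of $\cT$ differs from $\cT$ by at most $\varepsilon$ on all crosses, and by $\Lambda_k(\cS_k)\varepsilon$ in the Chebyshev norm.
\end{enumerate}
\end{proposition}

By part (iii), a large Lebesgue constant limits every method that reconstructs low rank tensors from noisy values on these crosses. The condition $n_{k+1}>m$ can be arranged by adding zero slices, which does not change the optimal Lebesgue constants.

\section{Nested oversampling with small Lebesgue constants}
\label{sec:upper}

We give two constructions. The first has width and Lebesgue constant independent of $d$. The second has a smaller constant when $d$ is moderate. Both are analyzed in Appendix~\ref{app:upper}.

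\subsection{Order independent approach}

Along with a nested family, we maintain subspaces $A_k\subseteq V_k$ whose elements already have small coefficients in the selected rows, with $A_0=V_0$. Call $s\in\I_{\le k}$ \emph{near} if $|x(s)-y|\le1/2$ for some $y\in A_k$. The empty index is near. Let $\tau(s)$ be the length of the longest near prefix of $s$, where $s$ counts as its own prefix, and set
\begin{equation}\label{eq:tau}
\tau_t=\min_{s\in\I_{\le t}}\tau(s),\qquad
\cZ_t=\{s\in\I_{\le t}:\text{the prefix of $s$ of length $\tau_t$ lies in }\cS_{\tau_t}\}.
\end{equation}
The number $\tau_t$ has two uses. Every index of level $t$ is near somewhere between levels $\tau_t$ and $t$, which makes the large set $\cZ_t$ well conditioned. In addition, some index is not near at any level of $(\tau_t,t]$, so its prefixes supply a new direction at all these levels. Algorithm~\ref{alg:backward} uses the first fact on one interval to represent the new direction on the next.

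\begin{algorithm}[ht]
\caption{Nested oversampling by backward passes.}
\label{alg:backward}
\begin{algorithmic}[1]
\Require A nonzero tensor $\cT$ with TT ranks at most $r$.
\Ensure A nested family $\cS_0,\dots,\cS_{d-1}$.
\State Choose an entry of largest modulus, with prefixes $s_k$. Set $\cS_k=\{s_k\}$ and $A_k={\rm span}\{x(s_k)\}$.
\For{each of $r-1$ passes}
\State Compute $\tau(\cdot)$ and all quantities in~\eqref{eq:tau}, and keep them fixed during the pass. Set $t=d-1$.
\While{$t>0$}
\State Set $u=\tau_t$.
\If{$u<t$}
\State Choose $s\sigma\in\I_{\le t}$ with $s\in\I_{\le u}$ and $\tau(s\sigma)=u$.
\State Choose $\cQ\subseteq\cZ_u$ with $|\cQ|\le r$ and $\|x(s)\|_{\cQ}=\|x(s)\|_{\cZ_u}$.
\State Add all prefixes of the indices in $\cQ\sigma$ to the family.
\State For $u<k\le t$, enlarge $A_k$ by the row of the prefix of $s\sigma$ of length $k$.
\EndIf
\State Set $t=\min\{u,t-1\}$.
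\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every nonzero real tensor with TT ranks at most $r$, Algorithm~\ref{alg:backward} returns a nested family with
\[
|\cS_k|\le 2r(r-1)+1,\qquad \Lambda_k(\cS_k)\le 9^{r-1},\qquad 1\le k\le d-1 .
\]
\end{theorem}

Applying the theorem to $\cT$ and to $\cT$ with its modes reversed, and then using Proposition~\ref{prop:meaning}(i), gives the following consequence.

\begin{corollary}\label{cor:recover}
Let $\cX$ have mode sizes at most $n$ and lie within $\varepsilon$, in the Chebyshev norm, of a nonzero tensor with TT ranks at most $r$. There are nested row and column families of width at most $2r^2$ whose crosses contain at most $4dnr^4$ entries, and from these entries every entry of $\cX$ can be computed within $4d\,81^{r-1}\varepsilon$.
\end{corollary}

For fixed $r$, this factor is linear in $d$, while the factor for nested sets in~\cite[Theorem~2]{savostyanov} is exponential in $d$. The corollary needs no incoherence, singular value gap, or smallness of $\varepsilon$. Its reconstruction is entrywise. For a reconstruction in TT format we have the first-order bound of Proposition~\ref{prop:meaning}(ii).

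\subsection{A variant for moderate orders}

If the width may grow slowly with $d$, we can select the rows of each level among the extensions of rows selected many levels earlier. Arranging these jumps by the digits of $k$ in base $B$ leaves at most $\lceil\log_Bd\rceil$ selections between level $0$ and level $k$.

\begin{theorem}\label{thm:finite}
Let $B\ge2$ and $h\ge1$ be integers. If $d\le B^h$ and $m\ge4hrB$, then $\Lambda(r,m,d)\le(4r)^{h/2}$. In particular,
\[
\Lambda(r,m,d)\le2\sqrt{rd}\qquad\text{for } m\ge16r^2\lceil\log_{4r}d\rceil .
\]
\end{theorem}

\section{Worst-case tensors}
\label{sec:lower}

We now give four examples. Each is specified by a sequence of cores. The slices of the first core are row vectors in $\R^r$, and the other slices are $r\times r$ matrices acting on row vectors. Appendix~\ref{app:lower} turns these sequences into tensors and proves the bounds.

\subsection{Arbitrary fixed oversampling}
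\label{sec:cantor}

Let $g=\lfloor r/6\rfloor\ge1$, let $N\ge16$ be a power of $16$, and put $M=gN$ and $\theta=e^{-1/(16N)}$. Lemma~\ref{lem:kernel} constructs row vectors $v_i$ and column vectors $f_i$ in $\R^r$ with
\begin{equation}\label{eq:kernel}
v_if_i=1,\qquad |v_if_j|\le\theta^{|i-j|},\qquad 1\le i,j\le M .
\end{equation}
The essential feature is that $M$ can be arbitrarily large while $\theta^{-M}=e^{g/16}$ stays fixed. For $j<M$, let $C_j$ be the core with the slices
\[
f_1v_1,\ \dots,\ f_jv_j,\quad\text{and}\quad f_jv_{j+1}.
\]
It can retain each of $v_1,\dots,v_j$ or turn $v_j$ into $v_{j+1}$. Define sequences of cores by
\[
\Sigma_{M-1}=(C_{M-1}),\qquad \Sigma_j=(C_j,\Sigma_{j+1},\Sigma_{j+1}).
\]
The example consists of a first core with the single slice $v_1$, followed by $\Sigma_1$. To enter the second copy of $\Sigma_{j+1}$ without loss, a nested family must carry $v_{j+1}$ through the first copy. It can do this for at most $m$ values of $j$ at once.

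\begin{theorem}\label{thm:lower}
With the parameters above, for every $m\ge1$ and every $d>2^{M-1}$,
\[
\Lambda(r,m,d)\ge\exp\Big(\frac{\lfloor r/6\rfloor}{16}-\frac{m+2}{16N}\Big).
\]
Consequently, $\Lambda_\infty(r,m)\ge e^{\lfloor r/6\rfloor/16}$ for all $r$ and $m$.
\end{theorem}

\subsection{Small oversampling}
\label{sec:shear}

Let $r\ge2$, fix $L\ge1$ and an integer $N\ge6L^2$, and write row vectors as $(\xi,y_1,\dots,y_{r-1})$. The slice $P$ keeps $\xi$ and sets every $y_j$ to zero. A slice of \emph{type} $j$ sets every $y_i$ with $i\ne j$ to zero, and maps $(\xi,y_j)$ to one of
\[
\eta\,(\xi,y_j)\ \text{ (hold)},\qquad
\eta\,(\xi,y_j+\xi)\ \text{ (shear)},\qquad
\eta\,(\xi,-(N-u)\xi)\ \text{ ($u$th reset)}.
\]
For $1\le u\le N$, the core $D_{j,u}$ consists of $P$, the holds of types $1,\dots,j-1$, and the shear and the $u$th reset of type $j$. Let $W_r$ be empty and let
\[
W_j=(D_{j,1},W_{j+1},D_{j,2},W_{j+1},\dots,D_{j,N},W_{j+1}).
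\]
Choose $\eta\in(0,1)$ with $\eta^{|W_1|}=1/2$, where $|W_1|$ is the number of cores in $W_1$, and choose a positive integer $R$ with $\eta^R\le1/L$. The example starts with the single slice $(1,0,\dots,0)$ and continues with $R$ copies of $W_1$. Each copy is preceded by a core whose only slice is $P$.

Every coordinate $y_j$ forces two rows at some level. One is large there, and the other is small but must be kept so that it can grow later.

\begin{theorem}\label{thm:small}
If $r\ge2$ and $m\le2r-2$, then $\Lambda_\infty(r,m)=\infty$.
\end{theorem}

\subsection{Moderate orders}
\label{sec:frames}

Let $1\le h\le r$, and let $H_1,\dots,H_h\subseteq\R^r$ be orthogonal subspaces of dimension $b=\lfloor r/h\rfloor$. In each $H_j$, choose unit row vectors $v_{j,0},\dots,v_{j,m}$ whose pairwise inner products have modulus at most $\delta=\sqrt{4\ln(m+1)/b}$. Normalized random sign vectors have this property with positive probability, because Hoeffding's inequality bounds the failure probability by $\binom{m+1}{2}\cdot2e^{-b\delta^2/2}<1$.

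The core $E_{j,l}$ consists of the orthogonal projector onto $H_1+\dots+H_j$ and the slices $v_{j,l}^Tv_{j+1,c}$, $0\le c\le m$. Let $U_h$ be empty and let $U_j=(E_{j,0},U_{j+1},\dots,E_{j,m},U_{j+1})$. The example consists of a first core with slices $v_{1,0},\dots,v_{1,m}$, followed by $U_1$.

\begin{theorem}\label{thm:finitelower}
If $1\le h\le r$ and $d\ge2(m+1)^{h-1}$, then
\[
\Lambda(r,m,d)\ge\Big(\frac{\lfloor r/h\rfloor}{4\ln(m+1)}\Big)^{h/2}.
\]
\end{theorem}

For fixed $h$, Theorems~\ref{thm:finite} and~\ref{thm:finitelower} therefore determine $\Lambda(r,m,d)$ as $r^{h/2}$, up to a factor $O((\log m)^{h/2})$, whenever
\[
2(m+1)^{h-1}\le d\le\lfloor m/(4hr)\rfloor^h .
\]
If $m$ is of order $r^\alpha$ with $\alpha>h$, this range is nonempty for all large $r$.

\subsection{Selection in one sweep}
\label{sec:sweep}

A \emph{one-sweep rule} chooses nested sets so that $\cS_k$ depends only on the first $k$ cores and on independent random numbers. Examples are uniform nested sampling, and maximum-volume or discrete empirical interpolation sweeps that use only the column spaces of the unfoldings.

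Let $m\ge2$, let $\omega=\cos(\pi/(2m))$, and let $v_c\in\R^2$ be the unit row vector at angle $\pi c/(2m)$, for $1\le c\le2m$. The first core has the slices $v_c$. For $2\le k\le d-1$, the $k$th core has the slices $v_{l_k}^Tv_c$ and $\omega I$. The slices of the last core are the two coordinate columns.

\begin{proposition}\label{prop:sweep}
For every one-sweep rule of width at most $m$, where $m\ge2$, and every $d\ge3$, the indices $l_k$ can be fixed so that the resulting tensor of TT rank two satisfies
\[
\mathbb{E}\ln\Lambda_{d-1}(\cS_{d-1})\ge\frac{d-2}{2m^2}.
\]
\end{proposition}

By Theorem~\ref{thm:upper}, the same tensor has a nested family of width five with Lebesgue constants at most nine.

\begin{remark}[Sharpness and scope]
(i) The bases of the two exponentials in~\eqref{eq:main} differ, and we have not optimized them. (ii) The least $m$ with $\Lambda_\infty(r,m)<\infty$ lies between $2r-1$ and $2r(r-1)+1$. We do not determine its order of growth. (iii) Algorithm~\ref{alg:backward} is a finite construction that may inspect the whole tensor, and we make no claim about its running time. (iv) The lower bounds are worst-case statements, and their examples use large orders or large mode sizes. (v) All results concern entrywise stability. They neither improve nor contradict the Frobenius analysis of uniform oversampling in~\cite{hqs}.
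\end{remark}

\appendix

\section{Error analysis of approximation from nested crosses}
\label{app:meaning}

\begin{proof}[Proof of Proposition~\ref{prop:meaning}]
Note that $\lambda\ge1$. For (i) and (ii), fix an index $i=(i_1,\dots,i_d)$.

(i) Set $c_0=1$. Choose row vectors $c_k\in\R^{\cS_k}$ with $\|c_k\|_1\le\lambda$ that minimize
\[
\max_{1\le k\le d-1}\big\|c_{k-1}\cX(\cS_{k-1},i_k,\cJ_k)-c_k\cX(\cS_k,\cJ_k)\big\|_\infty ,
\]
and return $c_{d-1}\cX(\cS_{d-1},i_d)$. By~\eqref{eq:lebesgue}, there are feasible vectors with $c_k\cT(\cS_k,:)=x(i_1,\dots,i_k)$ for every $k$. They make the objective zero for $\cT$, so the minimum for $\cX$ is at most $2\lambda\varepsilon$. For a minimizer, the vector
\[
\psi_k=c_{k-1}\cT(\cS_{k-1},i_k,:)-c_k\cT(\cS_k,:)\in V_k
\]
is therefore bounded by $4\lambda\varepsilon$ on $\cJ_k$. The column version of~\eqref{eq:lebesgue} bounds it by $4\lambda^2\varepsilon$ everywhere. The sum $\sum_{k=1}^{d-1}\psi_k(i_{k+1},\dots,i_d)$ telescopes to $\cT(i)-c_{d-1}\cT(\cS_{d-1},i_d)$. Hence the error is at most $4(d-1)\lambda^2\varepsilon+(\lambda+1)\varepsilon\le4d\lambda^2\varepsilon$.

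(ii) The selected rows and columns span the row and column spaces of $T_k$. Thus $M_k=\cT(\cS_k,\cJ_k)$ has rank $r_k$, and $T_k=T_k(:,\cJ_k)M_k^\dagger T_k(\cS_k,:)$. Set $a_0=b_d=1$ and
\[
a_k=\cT(i_1,\dots,i_k,\cJ_k)M_k^\dagger,\qquad b_k=M_k^\dagger\,\cT(\cS_k,i_{k+1},\dots,i_d).
\]
These are coefficient vectors of minimum Euclidean norm, so their $\ell_1$ norms are at most $\sqrt m\,\lambda$. At $\cX=\cT$, induction on $k$ shows that the factors to the left of $Y_k$ multiply to $a_kM_k$. Likewise, the factors to its right multiply to $M_kb_k$, and $\tilde\cX=\cT$.

The truncated SVD and its pseudo-inverse are smooth near $M_k$. In the direction $\cE=\cX-\cT$, the truncated SVD has the derivative
\[
\dot M_k=\cE(\cS_k,\cJ_k)-(I-M_kM_k^\dagger)\,\cE(\cS_k,\cJ_k)\,(I-M_k^\dagger M_k).
\]
Differentiate the identity $MM^\dagger M=M$, and use $a_kM_kM_k^\dagger=a_k$ and $M_k^\dagger M_kb_k=b_k$. This gives $a_kM_k\dot Y_kM_kb_k=-a_k\dot M_kb_k=-a_k\cE(\cS_k,\cJ_k)b_k$. By the product rule,
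\[
\tilde\cX(i)-\cT(i)=\sum_{k=1}^{d}a_{k-1}\cE(\cS_{k-1},i_k,\cJ_k)b_k-\sum_{k=1}^{d-1}a_k\cE(\cS_k,\cJ_k)b_k+O(\varepsilon^2).
\]
Each of the $2d-1$ terms has modulus at most $m\lambda^2\varepsilon$. Adding $|\cE(i)|\le\varepsilon$ proves the claim.

(iii) By~\eqref{eq:lebesgue}, some $u\in{\rm range}(T_k)$ has $|u|\le1$ on $\cS_k$ and $\|u\|_\infty=\Lambda_k(\cS_k)$. Since $n_{k+1}>m$, some value $j$ is not the first coordinate of any index in $\cJ_k$. Take $w\in V_{k+1}$ with $\|w\|_\infty=1$, or $w=1$ if $k=d-1$. The tensor $\cT+\varepsilon\,u\otimes e_j\otimes w$ arises by changing one slice of core $k+1$ in a minimal TT representation, so its ranks are no larger. The perturbation vanishes on the first $k$ crosses, whose indices have suffixes in $\cJ_k$. It is at most $\varepsilon$ on the other crosses, whose indices have prefixes in $\cS_k$. Its Chebyshev norm is $\Lambda_k(\cS_k)\varepsilon$.
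\end{proof}

\section{Analysis of the nested constructions}
\label{app:upper}

\subsection{One backward pass}

Suppose that at the start of a pass the family is nested, $A_0=V_0$, and
\begin{equation}\label{eq:invariant}
\|y\|_{\cS_k}\le\lambda|y|\qquad\text{for all } y\in A_k,\quad 0\le k\le d-1 .
\end{equation}

\begin{lemma}[The candidate sets are well conditioned]\label{lem:candidates}
For every level $t$ we have $\Lambda_t(\cZ_t)\le3\lambda$. Moreover, if $\tau_t=t$, then $A_t=V_t$.
\end{lemma}

\begin{proof}
Let $\phi$ be a linear functional on $V_t$. Let $\alpha$ and $\beta$ be the maxima of $|\phi(x(s))|$ over $\I_{\le t}$ and over $\cZ_t$, respectively.

Write an arbitrary index of level $t$ as $s\sigma$, where $s$ is its longest near prefix and has length $k\ge\tau_t$. Choose $y\in A_k$ with $|x(s)-y|\le1/2$. Since $|x(s)|\le1$, we have $|y|\le3/2$. Nestedness and $k\ge\tau_t$ give $\cS_k\sigma\subseteq\cZ_t$. By~\eqref{eq:contract} and~\eqref{eq:invariant},
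\[
\|y\cdot\sigma\|_{\cZ_t}\le\tfrac32\lambda,\qquad |x(s\sigma)-y\cdot\sigma|\le\tfrac12 .
\]
Hence $|\phi(x(s\sigma))|\le\frac32\lambda\beta+\frac12\alpha$. Maximizing over the index gives $\alpha\le3\lambda\beta$, which is the first claim by~\eqref{eq:lebesgue}.

If $\tau_t=t$, then every index of level $t$ is near. A functional that vanishes on $A_t$ then satisfies $\alpha\le\alpha/2$, so it is zero. Thus $A_t=V_t$.
\end{proof}

\begin{lemma}[One dimension is gained at every level]\label{lem:pass}
Let $\cS_k'$ and $A_k'$ be the sets and subspaces after the pass. Then $(\cS_k')$ is nested, $|\cS_k'|\le|\cS_k|+2r$, and $\dim A_k'\ge\min\{\dim A_k+1,r_k\}$. In addition, \eqref{eq:invariant} holds for $\cS_k'$ and $A_k'$ with $9\lambda$ in place of $\lambda$.
\end{lemma}

\begin{proof}
Indices are added together with all their prefixes, so the family stays nested. Let $d-1=t_0>t_1>\dots>t_\ell=0$ be the successive values of $t$, and put $t_{\ell+1}=0$. The intervals $(t_{i+1},t_i]$, $0\le i<\ell$, partition the positive levels.

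\emph{Width.} Suppose that the step at $t_i$ adds indices. It uses a set $\cQ\subseteq\cZ_{t_{i+1}}$, and the prefixes of its elements of length $\tau_{t_{i+1}}\ge t_{i+2}$ were selected before the pass. The new indices therefore lie at levels in $(t_{i+2},t_i]$, with at most $r$ at each level. A level belongs to at most two such intervals.

\emph{Dimension and conditioning.} If $\tau_{t_i}=t_i$, the interval $(t_{i+1},t_i]$ is a single level, and $A_{t_i}=V_{t_i}$ by Lemma~\ref{lem:candidates}. There is nothing more to prove in this case.

Otherwise, let $s\sigma$ and $\cQ$ be as in the algorithm. Lemma~\ref{lem:candidates} gives $\|x(s)\|_{\cQ}\le3\lambda$. For $k\in(t_{i+1},t_i]$, let $q$ be the row of the prefix of $s\sigma$ of length $k$. Then $|q|\le1$, and~\eqref{eq:contract} gives $\|q\|_{\cS_k'}\le3\lambda$. This prefix is not near, so the distance from $q$ to $A_k$ exceeds $1/2$. In particular, $A_k'=A_k+\R q$ has one more dimension than $A_k$.

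Write $x\in A_k'$ as $y+cq$ with $y\in A_k$. The distance bound gives $|c|\le2|x|$, and hence $|y|\le3|x|$. Therefore
\[
\|x\|_{\cS_k'}\le\lambda|y|+3\lambda|c|\le9\lambda|x|. \qedhere
\]
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Evaluate any representation $x(s_k)=\sum_sc_sx(s)$ at the suffix of the chosen largest entry. This gives $\sum_s|c_s|\ge1$, so $|x(s_k)|=1$. The initial family therefore has width one and satisfies~\eqref{eq:invariant} with $\lambda=1$ and $\dim A_k=1$. By Lemma~\ref{lem:pass}, after $r-1$ passes the width is at most $1+2r(r-1)$, every $A_k$ equals $V_k$, and~\eqref{eq:invariant} holds with $\lambda=9^{r-1}$. Now apply~\eqref{eq:lebesgue}.
\end{proof}

For Theorem~\ref{thm:finite} we use two published results.
\begin{itemize}[leftmargin=*]
\item By the Kiefer--Wolfowitz theorem~\cite{kw}, for every $\rho$-dimensional space of functions on a finite set, there is a probability measure $\mu$ with $\max u^2\le\rho\int u^2\,d\mu$ for all $u$ in the space.
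\item The dual set spectral--Frobenius sparsification lemma~\cite{bdm} concerns vectors $z_s\in\R^\rho$ with $\sum_sz_sz_s^T=I$ and numbers $a_s\ge0$. For every integer $q>\rho$, it gives weights $w_s\ge0$, at most $q$ of them nonzero, with $\sum_sw_sz_sz_s^T\succeq(1-\sqrt{\rho/q})^2I$ and $\sum_sw_sa_s\le\sum_sa_s$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We first show that every $\cZ\subseteq\I_{\le k}$ with finite Lebesgue constant has a subset $\cR$ with
\begin{equation}\label{eq:thin}
|\cR|\le4r,\qquad \Lambda_k(\cR)\le2\sqrt r\,\Lambda_k(\cZ).
\end{equation}
Take $\mu$ for the space ${\rm range}(T_k)$ restricted to $\cZ$, and let $\varphi(s)$ collect the values of an orthonormal basis in $L^2(\mu)$. Apply the sparsification lemma with $z_s=\sqrt{\mu(s)}\,\varphi(s)$, $a_s=\mu(s)$, and $q=4r$. If $\cR$ is the support of the weights, then
\[
\max_{\cR}u^2\ge\sum_sw_s\mu(s)u(s)^2\ge\frac14\int u^2\,d\mu\ge\frac1{4r}\max_{\cZ}u^2,
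\]
which proves~\eqref{eq:thin}.

For $1\le k\le d-1$, let $\pi(k)$ be obtained from $k$ by setting its lowest nonzero digit in base $B$ to zero. Put $\cR_0=\I_{\le0}$. By~\eqref{eq:contract}, the set of all extensions of $\cR_{\pi(k)}$ to level $k$ has Lebesgue constant at most $\Lambda_{\pi(k)}(\cR_{\pi(k)})$. Choose $\cR_k$ within this set by~\eqref{eq:thin}. Since $k$ has at most $h$ nonzero digits, $\Lambda_k(\cR_k)\le(2\sqrt r)^h$.

For $j\ge1$, let $\cS_j$ consist of the prefixes of length $j$ of the elements of $\cR_k$, over all $k$ with $\pi(k)<j\le k$. Then $\cS_j\supseteq\cR_j$. Consider an index contributed to $\cS_j$ by $k$. If $j-1>\pi(k)$, its prefix of length $j-1$ is contributed to $\cS_{j-1}$ by the same $k$. Otherwise that prefix lies in $\cR_{j-1}$. Hence the family is nested.

If the lowest nonzero digit of $k$ has place value $B^e$, then $\pi(k)$ is a multiple of $B^{e+1}$ and $k<\pi(k)+B^{e+1}$. Thus $j$ and $e$ determine $\pi(k)$ and leave at most $B-1$ choices of $k$. The width is therefore at most $4rh(B-1)$. For the last assertion, take $B=4r$ and $h=\lceil\log_{4r}d\rceil$, so that $(4r)^h\le4rd$.
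\end{proof}

\section{Analysis of the worst-case tensors}
\label{app:lower}

\subsection{Setup}

In this appendix, the \emph{row} of an index $s$ means $F(s)\in\R^r$. Given a nested family, an \emph{$L$-test} is a level $k$ together with a column vector $w$ such that
\[
\max_{s\in\I_{\le k}}|F(s)w|\ge L,\qquad |F(s)w|\le1\quad\text{for all } s\in\cS_k .
\]

\begin{lemma}[From cores to tensors]\label{lem:transfer}
Suppose that, for a sequence of $D$ cores, every nested family of width at most $m$ has an $L$-test. Then $\Lambda(r,m,d)\ge L$ for all $d>D$.
\end{lemma}

\begin{proof}
There are finitely many families, and we fix one test for each. Add a slice $\epsilon I$ to every core except the first. Choose $\epsilon>0$ so small that $|F(s)w|\le1$ for each of the fixed test vectors and each index $s$ that uses a new slice. Append $d-1-D$ cores with the single slice $I$, and then a last core whose slices are the $r$ coordinate columns.

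The resulting tensor has TT ranks at most $r$. Because of the multiples of $I$, every function $s\mapsto F(s)w$ on $\I_{\le k}$ lies in ${\rm range}(T_k)$. Given a nested family of width at most $m$ for this tensor, restrict it to the first $D$ levels and delete the indices that use a new slice. What remains is nested, and its test is also an $L$-test for the given family. The claim follows from~\eqref{eq:lebesgue}.
\end{proof}

\subsection{Arbitrary fixed oversampling}

\begin{lemma}[A low rank matrix with exponential decay]\label{lem:kernel}
There are vectors in $\R^r$ that satisfy~\eqref{eq:kernel}.
\end{lemma}

\begin{proof}
Let $N=16^q$. For $0\le i<N$, identify the $l$th most significant of the $q$ hexadecimal digits of $i$ with a vector $\epsilon_l(i)\in\{0,1\}^4$, and set
\[
z_i=3\sum_{l=1}^q4^{-l}\epsilon_l(i)\in[0,1]^4 .
\]
Suppose that $i$ and $j$ first differ in digit $l$. Then $|i-j|\le16^{1-l}N$. In some coordinate, digit $l$ contributes $3\cdot4^{-l}$ to the difference of $z_i$ and $z_j$, and all later digits together contribute at most $4^{-l}$. Hence
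\[
\frac{|i-j|}{4N}\le4\cdot16^{-l}\le\|z_i-z_j\|_2^2\le4 .
\]
The matrix $K_{ij}=1-\frac14\|z_i-z_j\|_2^2$ therefore has unit diagonal and satisfies
\[
0\le K_{ij}\le1-\frac{|i-j|}{16N}\le\theta^{|i-j|}.
\]
Its columns lie in the span of $1$, $\|z_i\|_2^2$, and the four coordinates of $z_i$, so its rank is at most six. The block diagonal matrix with $g$ copies of $K$ has size $M$, has rank at most $r$, and obeys the same exponential bound. A factorization of it through $\R^r$ gives the vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the $2^{M-1}$ cores of Section~\ref{sec:cantor} and a nested family of width at most $m$. An index has \emph{position} $i$ if its last slice ends with the factor $v_i$. Its row is then a multiple of $v_i$. The \emph{entry level} of a copy of $\Sigma_j$ is the level just before its first core.

The vector $v_j$ is a row at the entry level of every copy of $\Sigma_j$. This holds for $j=1$. If it holds for $j$, then $C_j$ creates $v_{j+1}$, and every core of $\Sigma_{j+1}$ has a slice that retains it.

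Call a copy of $\Sigma_j$ \emph{$c$-constrained} if the following two conditions hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item Every selected row $x$ at its entry level satisfies $|xf_l|\le\theta^{l-1-c}$ for all $l\le j$.
\item There are $c$ distinct positions in $\{1,\dots,j\}$, each of which is occupied by a selected index at every level of the copy.
\end{enumerate}
The sequence $\Sigma_1$ is $0$-constrained. We descend from it to a constrained copy of $\Sigma_{M-1}$.

\emph{Step 1 (bounds within a copy).} At every level of a $c$-constrained copy of $\Sigma_j$, a selected index at position $i$ has a row $x=av_i$ with
\begin{equation}\label{eq:amplitude}
|a|\le\theta^{\min\{i,j\}-1-c},\qquad\text{and hence}\qquad
|xf_l|\le\theta^{\min\{i,j\}+|i-l|-1-c}\quad\text{for all } l.
\end{equation}
After the first core $C_j$, this follows from (a). Every later slice is either $f_lv_l$, or $f_lv_{l+1}$ with $l>j$. Since $\min\{i,j\}+|i-l|\ge\min\{l,j\}$, both kinds preserve the bound. Nestedness then gives~\eqref{eq:amplitude} by induction on the level. In particular,
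\begin{equation}\label{eq:cases}
|xf_l|\le\theta^{l-1-c}\quad\text{for } l\le j,\qquad
|xf_{j+1}|\le\begin{cases}\theta^{j-1-c},& i=j+1,\\ \theta^{j-c},& i\ne j+1.\end{cases}
\end{equation}

\emph{Step 2 (descent).} Let $j<M-1$, and write the copy as $(C_j,\Sigma',\Sigma'')$. Suppose first that every selected row at the last level of $\Sigma'$ satisfies $|xf_{j+1}|\le\theta^{j-c}$. Then $\Sigma''$ is $c$-constrained, by~\eqref{eq:cases}.

Otherwise, some selected row at that level has $|xf_{j+1}|>\theta^{j-c}$. By~\eqref{eq:cases}, its index has position $j+1$. Within $\Sigma'$, the only slice that leads to position $j+1$ is $f_{j+1}v_{j+1}$, and this slice leaves $xf_{j+1}$ unchanged. The prefix one level earlier is selected and satisfies the same strict inequality. Repeating the argument shows that position $j+1$ is occupied at every level of $\Sigma'$. Thus (b) holds for $\Sigma'$ with $c+1$. Condition (a) holds for $\Sigma'$ with $c+1$ by~\eqref{eq:cases} at the level of $C_j$. Hence $\Sigma'$ is $(c+1)$-constrained.

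\emph{Step 3 (the test).} We arrive at a $c$-constrained copy of $\Sigma_{M-1}$, and (b) gives $c\le m$. At its single level, $v_M$ is a row, while~\eqref{eq:cases} gives $|xf_M|\le\theta^{M-2-m}$ for all selected rows. So $w=Lf_M$ gives an $L$-test with
\[
L=\theta^{-(M-m-2)}=\exp\Big(\frac g{16}-\frac{m+2}{16N}\Big).
\]
Lemma~\ref{lem:transfer} proves the first claim. Letting $N\to\infty$ proves the second for $r\ge6$. For $r<6$ it is trivial, since Lebesgue constants are at least one.
\end{proof}

\subsection{Small oversampling}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Consider the cores of Section~\ref{sec:shear} and a nested family with no $L$-test. We show that its width is at least $2r-1$. Since $L$ is arbitrary, Lemma~\ref{lem:transfer} then proves the theorem. The absence of a test means the following: if a coordinate has modulus at least $a>0$ on some row, then it has modulus greater than $a/L$ on some selected row of the same level.

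Every row has $\xi=\eta^e\le1$, where $e$ counts the slices other than $P$ that it uses after the first core. At every level some row has $\xi=1$. Thus a selected index at the last level has $\xi>1/L\ge\eta^R$. It uses only $P$ throughout some copy of $W_1$. Every level of this copy has a selected row with $y_1=\dots=y_{r-1}=0$.

We claim that every copy of $W_j$, $1\le j\le r-1$, contains a stretch $(D_{j,u},W_{j+1})$ in which each level has two selected rows with $y_j\ne0$. All rows enter the copy with $y_j=0$. Starting from $\xi=1$ and using only shears and holds of type $j$ gives $y_j\ge N/2$ at the level of $D_{j,N}$. Hence a selected index $s$ at this level has $|y_j|>N/(2L)$.

Consider the maximal final run of slices of type $j$ in $s$. It lies within the copy and starts from $y_j=0$. It contains no reset, because a last reset at $D_{j,u}$ would be followed by exactly $N-u$ shears and would end with $y_j=0$. Let its first shear occur at $D_{j,u}$. Then $s$ has $y_j=(N-u+1)\xi$, so
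\[
N-u>\frac N{2L}-1\ge2L .
\]
At each level of the stretch $(D_{j,u},W_{j+1})$, the prefix of $s$ has $0<y_j\le1$. On the other hand, the $u$th reset applied to a row with $\xi=1$, followed by holds, gives a row with $|y_j|\ge(N-u)/2\ge L$. So each of these levels has a second selected row, with $|y_j|>1$. This proves the claim.

Apply the claim to the copy of $W_1$ found above, then to the copy of $W_2$ in the resulting stretch, and so on up to $j=r-1$. We reach a level with two selected rows for each $j$ and one selected row with all $y_j=0$. A row has at most one nonzero coordinate $y_j$, so these $2r-1$ rows are distinct.
\end{proof}

\subsection{Moderate orders and one-sweep rules}

\begin{proof}[Proof of Theorem~\ref{thm:finitelower}]
We may assume $\delta<1$. The example of Section~\ref{sec:frames} has $\sum_{j=0}^{h-1}(m+1)^j<2(m+1)^{h-1}$ cores, and each of its rows is a multiple of some $v_{j,c}$. Within a copy of $U_j$, every row in $H_j$ is retained by the projector slices, and no other nonzero row in $H_j$ is created. By induction on $j$, all the vectors $v_{j,c}$ are rows at the level preceding each copy of $U_j$.

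Fix a nested family of width at most $m$. Suppose that, at the level preceding some copy of $U_j$, all selected rows in $H_j$ have length at most $\delta^{j-1}$. This holds for $j=1$. One of the $m+1$ directions, say $v_{j,l}$, is not represented by a nonzero selected row at this level. Then $|xv_{j,l}^T|\le\delta^j$ for all selected rows $x$ at this level and, by nestedness, throughout the copy.

If $j<h$, all selected rows in $H_{j+1}$ just after the core $E_{j,l}$ have length at most $\delta^j$, which continues the induction. If $j=h$, the vector $\delta^{-h}v_{h,l}^T$ gives a $\delta^{-h}$-test. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Because of the slices $\omega I$, the space ${\rm range}(T_k)$ consists of all functions $s\mapsto F(s)w$. At every level $1\le k\le d-1$, each row is a multiple of some $v_c$, and each $v_c$ is a row. Let $\rho_k$ be the largest length of a selected row at level $k$, with $\rho_k=0$ if none is selected. Then $\Lambda_k(\cS_k)\ge1/\rho_k$, $\rho_1\le1$, and $\rho_k\le\rho_{k-1}$.

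Draw the $l_k$ independently and uniformly. The set $\cS_{k-1}$ and its rows are independent of $l_k$. With probability at least $1/2$, no nonzero selected row at level $k-1$ is parallel to $v_{l_k}$, and in that case $\rho_k\le\omega\rho_{k-1}$. Since $-\ln\omega\ge\pi^2/(8m^2)\ge1/m^2$, the stated bound holds on average over the $l_k$. It therefore holds for some fixed choice of them.
\end{proof}

\end{document}
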